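\documentclass[reqno]{amsart}
\usepackage[margin=3.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\nset}{\mathbb{N}}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\set}[1]{\mathsf{#1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\cat}{\mathsf{cat}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\VSMC}{\texttt{VSMC}}
\newcommand{\OVSMC}{\texttt{OVSMC}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[A Short Convergence Proof for Online Variational SMC]
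{A Short Convergence Proof for\\ Online Variational Sequential Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Online variational sequential Monte Carlo (\OVSMC) learns a state-space model
and a particle proposal from a stream of data. Mastrototaro and Olsson proved a
finite-time bound on the mean field along its iterates. Their proof solves a
parameter-dependent Poisson equation, shows that the solution is Lipschitz, and
invokes a general theorem on stochastic approximation. We give a short,
self-contained proof that needs none of these steps. Once a fixed measure is
subtracted, the transition kernel of the particle system contracts functions of
the parameter and the state jointly, in a suitable bounded-Lipschitz norm. A
one-step induction then controls the bias of the updates. The proof gives the
same bound with all restrictions on the step sizes removed, and it also covers
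the algorithm in which one noise sample drives both the particles and the
gradient.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A \emph{state-space model} (SSM) explains a time series through a hidden Markov
chain, and \emph{sequential Monte Carlo} (SMC) methods approximate the posterior
of that chain by weighted particles. \emph{Variational SMC}
\citep[\VSMC,][]{maddison,le,naesseth} tunes the model and the particle proposal
together, by climbing the logarithm of the particle estimate of the likelihood.
\citet{mo} introduced an online version, \OVSMC, which takes one gradient step
per observation. Their main result (Theorem~4.7 there) bounds the expected
squared norm of the mean field at a randomly chosen iterate. In this paper we
give a simpler proof of that result.

The difficulty is feedback: the particles move the parameter, and the parameter
changes the law of the particles. The classical remedy is the \emph{Poisson
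equation} \citep{bmp}, and this is the route of \citet{mo}. They estimate the
resampling law in total variation, compare all powers of the transition kernel
at two parameter values, and sum these estimates to obtain a Lipschitz solution
of the Poisson equation. They then apply Theorem~2 of \citet{karimi}, whose proof
requires a further decomposition of the noise and four conditions on the step
sizes. Later work on related online variational objectives \citep{mmo,chagneux}
appeals to the same framework. Streamlined accounts of the Poisson method are
given by \citet{care} and, for adaptive Markov chain Monte Carlo, by
\citet{laitinen}. The other standard remedy is to condition on the state one
mixing time in the past \citep{srikant,mitra,chen,li}, which typically costs a
logarithmic factor in the bound.

We instead let the kernel act on test functions of the \emph{pair} (parameter,
state), with a norm that includes the Lipschitz constant in the parameter. After
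subtraction of a fixed minorizing measure, the kernel is a strict contraction in
this norm. That one inequality yields both facts needed for gradient ascent: the
mean field is Lipschitz, and the bias of an update is at most a geometrically
weighted sum of the past step sizes. The proof uses no Poisson equation,
martingale decomposition, summation by parts or mixing window, and it quotes no
theorem on Markov chains or stochastic approximation. It also allows arbitrary
step sizes (Theorem~\ref{thm:main}) and does not need the duplicated noise that
\citet{mo} introduced for their analysis (Corollary~\ref{cor:shared}).

The ingredients have well-known origins. The extended Markov chain and its
minorization are those of \citet{mo}. Subtracting a minorizing measure, and the
resulting series for the stationary law, is Doeblin's argument in the form
developed by \citet{athreya} and \citet{nummelin}. Inequalities linking a
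Lipschitz seminorm to the supremum norm go back to \citet{doeblin}, and tuning a
weight in a norm to get contraction in one step is the device of \citet{hairer}.
\citet{care}, the closest work in method, use that device for each fixed
parameter and then compare kernel powers at different parameters; our norm makes
this comparison unnecessary. Our bias estimate is akin to adiabatic theorems for
time-inhomogeneous chains \citep{walton}, and the final ascent argument is that
of \citet{ghadimi}.

Section~\ref{sec:background} recalls the model and the algorithm, and
Section~\ref{sec:theory} states the results. All proofs are in
Appendix~\ref{app}.

\section{Background}\label{sec:background}

\subsection{Model and Proposal}
Let $\set X$ and $\set Y$ be the measurable spaces of states and observations,
and let $\mu$ be a reference measure on $\set X$. A vector $\theta\in\rset^d$
collects the model and proposal parameters, and $|\cdot|$ is the Euclidean norm.
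All functions are assumed jointly measurable, and all gradients are taken in
$\theta$.

The model has state transition density $m_\theta(x,x')$ and emission density
$g_\theta(x,y)$. Given an observation $y$, a particle at $x$ is moved according
to the proposal density $r_\theta(x,x',y)$. Both $m_\theta$ and $r_\theta$ are
densities in $x'$ with respect to $\mu$. The importance weight is
\[
 w_\theta(x,x',y)\coloneqq\frac{m_\theta(x,x')\,g_\theta(x',y)}{r_\theta(x,x',y)}.
\]
The proposal is \emph{reparameterized} by a map $f_\theta$ and a fixed
probability measure $\nu$ on a space $\set E$: if $\varepsilon\sim\nu$, then
$f_\theta(x,y,\varepsilon)$ has density $r_\theta(x,\cdot,y)$. We write
$\hat m_\theta$, $\hat g_\theta$, $\hat r_\theta$ and $\hat w_\theta$ for the
functions of $(x,y,v)$ obtained by substituting $x'=f_\theta(x,y,v)$ in
$m_\theta(x,x')$, $g_\theta(x',y)$, $r_\theta(x,x',y)$ and $w_\theta(x,x',y)$.

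\subsection{Online Variational SMC}
Fix a number $N\ge1$ of particles, a starting value $\theta_0$, initial
particles $\tilde\xi_{-1}^{1:N}$ and deterministic step sizes $\gamma_t>0$,
$t\ge1$. Algorithm~\ref{algo} is the procedure analyzed by
\citet[Algorithm~3]{mo}. Each of its draws uses fresh randomness.

\begin{algorithm}[htb]
\caption{One iteration of \OVSMC}\label{algo}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\tilde\xi_{t-1}^{1:N}$, $Y_t$, $Y_{t+1}$, $\theta_t$.
\STATE For $j=1,\dots,N$, draw
 $\xi_t^j\sim r_{\theta_t}(\tilde\xi_{t-1}^j,\cdot,Y_t)$ and set
 $\omega_t^j\gets w_{\theta_t}(\tilde\xi_{t-1}^j,\xi_t^j,Y_t)$.
\STATE For $j=1,\dots,N$, draw $I_{t+1}^j\sim\cat(\omega_t^{1:N})$ and
 $\varepsilon_{t+1}^j\sim\nu$, and set $\tilde\xi_t^j\gets\xi_t^{I_{t+1}^j}$.
\STATE Set $\theta_{t+1}\gets\theta_t+\gamma_{t+1}\nabla\log\sum_{j=1}^N
 \hat w_\theta(\tilde\xi_t^j,Y_{t+1},\varepsilon_{t+1}^j)\big|_{\theta=\theta_t}$.
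\STATE \textbf{return} $\tilde\xi_t^{1:N}$, $\theta_{t+1}$.
\end{algorithmic}
\end{algorithm}

Here $\cat$ denotes the categorical distribution with probabilities proportional
to the given weights. In practice the noise used in the gradient also propagates
the particles, so that for $t\ge1$ Line~2 is replaced by
\begin{equation}\label{eq:shared}
 \xi_t^j\gets f_{\theta_{t-1}}(\tilde\xi_{t-1}^j,Y_t,\varepsilon_t^j),\qquad
 \omega_t^j\gets w_{\theta_{t-1}}(\tilde\xi_{t-1}^j,\xi_t^j,Y_t).
\end{equation}
We call this the \emph{shared-noise version}. It consists of Lines~8--14 of
Algorithm~2 of \citet{mo}, run with a single parameter vector.

\section{Theoretical Results}\label{sec:theory}

Our four assumptions are Assumptions~A.1, A.2, A.5 and A.7 of \citet{mo}, which
are the precise forms of the hypotheses of their theorem. Their remaining
assumption concerns the step sizes, and we drop it.

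\begin{assumption}\label{as:data}
The observations come from an SSM $(X_t,Y_t)_{t\in\nset}$ with state transition
density $\bar m(x,x')$ with respect to $\mu$ and emission kernel $\bar G(x,dy)$.
\end{assumption}

\begin{assumption}\label{as:mix}
For some $\epsilon\in(0,1)$, all values of $\bar m$, $m_\theta$, $g_\theta$ and
$r_\theta$, $\theta\in\rset^d$, lie in $[\epsilon,1/\epsilon]$.
\end{assumption}

Let $Z_t\coloneqq(X_t,Y_t,\tilde\xi_{t-1}^{1:N},\varepsilon_t^{1:N})$, where
$\varepsilon_0^{1:N}\sim\nu^{\otimes N}$. This process takes values in
$\set Z\coloneqq\set X\times\set Y\times\set X^N\times\set E^N$, whose points we
write as $z=(x,y,\tilde x^{1:N},v^{1:N})$. Let $T_\theta$ be the Markov kernel on
$\set Z$ that advances the data by one step and runs Lines~2--3 with parameter
$\theta$. With $\F_t\coloneqq\sigma(\theta_{0:t},Z_{0:t})$,
Algorithm~\ref{algo} reads
\begin{equation}\label{eq:sa}
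 Z_{t+1}\mid\F_t\sim T_{\theta_t}(Z_t,\cdot),\qquad
 \theta_{t+1}=\theta_t+\gamma_{t+1}H_{\theta_t}(Z_{t+1}),
\end{equation}
where
\begin{equation}\label{eq:H}
 H_\theta(z)\coloneqq
 \frac{\sum_{j=1}^N\nabla\hat w_\theta(\tilde x^j,y,v^j)}
      {\sum_{j=1}^N\hat w_\theta(\tilde x^j,y,v^j)}.
\end{equation}

\begin{proposition}\label{prop:stat}
Under Assumptions~\ref{as:data}--\ref{as:mix}, each $T_\theta$ has a unique
stationary distribution $\pi_\theta$.
\end{proposition}

The \emph{mean field} is $h(\theta)\coloneqq\int H_\theta\,d\pi_\theta$. Call a
scalar- or vector-valued function of $\theta$ and other variables \emph{regular}
if it is bounded and is Lipschitz in $\theta$, uniformly in the other variables.

\begin{assumption}\label{as:lip}
The functions $m_\theta$, $g_\theta$, $r_\theta$, $\hat m_\theta$,
$\hat g_\theta$, $\hat r_\theta$ are regular, and the gradients
$\nabla\hat m_\theta$, $\nabla\hat g_\theta$, $\nabla\hat r_\theta$ exist and are
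regular.
\end{assumption}

\begin{assumption}\label{as:V}
We have $h=\nabla V$ for some bounded function $V$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:data}, \ref{as:mix}, \ref{as:lip} and \ref{as:V}, there
are constants $b,b'>0$ such that, for every sequence of positive step sizes and
every $t\in\nset$,
\[
 \E\bigl[|h(\theta_\tau)|^2\bigr]\le
 \frac{b+b'\sum_{s=0}^t\gamma_{s+1}^2}{\sum_{s=0}^t\gamma_{s+1}}.
\]
Here $\tau\sim\cat((\gamma_{s+1})_{s=0}^t)$ is an index in $\{0,\dots,t\}$ drawn
independently of the run.
\end{theorem}

\begin{corollary}\label{cor:rate}
Under the same assumptions, if $\gamma_t=c/\sqrt t$ with any $c>0$, then
$\E[|h(\theta_\tau)|^2]=\mathcal O(\log t/\sqrt t)$.
\end{corollary}

\begin{corollary}\label{cor:shared}
Theorem~\ref{thm:main} and Corollary~\ref{cor:rate} also hold for the
shared-noise version \eqref{eq:shared}, with the same $h$, $b$ and $b'$.
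\end{corollary}

\section{Conclusions}

The convergence bound for {\OVSMC} follows from a single contraction inequality
for functions of the parameter and the state. The conditions on the step sizes
and the duplication of the noise turn out to be unnecessary. Other limitations of
the original result remain: the mean field is assumed to be a gradient, the
constants grow exponentially with $N$, and the variant that alternates between
two sample sizes is not treated.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app}

The proof has three parts.
\begin{itemize}
\item \textbf{Preliminaries (Section~\ref{sec:prel}).} We write one step of the
 algorithm as a density with respect to a fixed law.
\item \textbf{Intermediate results (Section~\ref{sec:inter}).} We prove the
 contraction inequality and deduce the bias estimate.
\item \textbf{Main proofs (Section~\ref{sec:mainproof}).} We insert the bias
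 estimate into the ascent inequality for $V$.
\end{itemize}

\subsection{Preliminaries}\label{sec:prel}

\subsubsection{Notation}
For a regular function $\varphi$, let $\norm\varphi_\infty$ be the supremum of
$|\varphi|$ over all variables, and let $\Lip(\varphi)$ be its least uniform
Lipschitz constant in $\theta$. We have
\begin{equation}\label{eq:rules}
 \Lip(\varphi\psi)\le\norm\varphi_\infty\Lip(\psi)+\norm\psi_\infty\Lip(\varphi),
 \qquad
 \Lip(1/\psi)\le\Lip(\psi)/(\inf\psi)^2,
\end{equation}
where the first bound also holds for inner products and the second is for scalar
$\psi$ with $\inf\psi>0$. Thus regularity is preserved by sums, products and
division by regular functions with positive infimum. In particular $w$ and
$\hat w$, which take values in $[\epsilon^3,\epsilon^{-3}]$, are regular. So is
$\nabla\hat w=\hat w\,(\nabla\hat m/\hat m+\nabla\hat g/\hat g-\nabla\hat r/\hat r)$,
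and hence, by \eqref{eq:H}, so is $H$.

Since $\bar m(x,\cdot)$ integrates to one, $\mu(\set X)\in[\epsilon,1/\epsilon]$.
Normalizing $\mu$ multiplies $\bar m$, $m$ and $r$ by $\mu(\set X)$. This leaves
the algorithm unchanged and preserves the assumptions, with $\epsilon^2$ in place
of $\epsilon$. We may therefore assume that $\mu(\set X)=1$.

\subsubsection{The density of one step}
A step of $T_\theta$ draws $u=(x',y',\xi^{1:N},i_{1:N},e^{1:N})$, consisting of
the new data, the proposed particles, the resampling indices and the new noise.
It then moves to $\zeta(u)\coloneqq(x',y',(\xi^{i_j})_{j=1}^N,e^{1:N})$.

Let $\lambda$ be the law of $u$ under which $(x',y')\sim\mu(dx')\bar G(x',dy')$,
$\xi^j\sim\mu$, $i_j$ is uniform on $\{1,\dots,N\}$ and $e^j\sim\nu$, all
independently. It depends on neither $\theta$ nor $z$. By Lines~2--3, the actual
law of $u$ in a step from $z$ has density
\begin{equation}\label{eq:p}
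 p_\theta(z,u)=\bar m(x,x')\prod_{j=1}^N r_\theta(\tilde x^j,\xi^j,y)\,
 \frac{w_\theta(\tilde x^{i_j},\xi^{i_j},y)}
      {N^{-1}\sum_{\ell=1}^N w_\theta(\tilde x^\ell,\xi^\ell,y)}
\end{equation}
with respect to $\lambda$. Assumption~\ref{as:mix} gives
$p\ge\delta\coloneqq\epsilon^{7N+1}$, and under Assumption~\ref{as:lip} the
function $p$ is regular by \eqref{eq:rules}. Let
$\beta\coloneqq\lambda\circ\zeta^{-1}$. Then
\begin{equation}\label{eq:split}
 T_\theta(z,\cdot)=\delta\beta+Q_\theta(z,\cdot),\qquad
 Q_\theta(z,B)\coloneqq\int_{\zeta^{-1}(B)}\bigl(p_\theta(z,u)-\delta\bigr)\,\lambda(du),
\end{equation}
and each $Q_\theta(z,\cdot)$ is a nonnegative measure of mass $1-\delta$.

\begin{proof}[Proof of Proposition~\ref{prop:stat}]
By \eqref{eq:split}, a probability measure $\sigma$ is stationary if and only if
$\sigma=\delta\beta+\sigma Q_\theta$. As $\sigma Q_\theta^n$ has mass
$(1-\delta)^n\to0$, iterating this equation shows that $\sigma$ must equal
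\begin{equation}\label{eq:pi}
 \pi_\theta\coloneqq\delta\sum_{k\ge0}\beta Q_\theta^k.
\end{equation}
Conversely, this measure has mass one and satisfies the equation.
\end{proof}

\subsection{Intermediate results}\label{sec:inter}

For a regular function $\varphi=\varphi_\theta(z)$, we write $Q\varphi$ for the
function $(\theta,z)\mapsto\int\varphi_\theta(z')\,Q_\theta(z,dz')$. We define
$T\varphi$, $\pi\varphi$ and $\beta\varphi$ in the same way; the last two depend
on $\theta$ only. Let $\varphi^\circ\coloneqq\varphi-\pi\varphi$ be the centered
function. Stationarity gives $T(\varphi^\circ)=(T\varphi)^\circ$. Centering
annihilates functions of $\theta$ alone, such as
$T\varphi-Q\varphi=\delta\beta\varphi$. Therefore
\begin{equation}\label{eq:center}
 T(\varphi^\circ)=(Q\varphi)^\circ.
\end{equation}
Now set
\[
 \norm\varphi\coloneqq\Lip(\varphi)+K\norm\varphi_\infty,\qquad
 K\coloneqq1+2\Lip(p)/\delta,\qquad \rho\coloneqq1-\delta/2.
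\]
Since $K\ge1$, we have $\norm\varphi_\infty\le\norm\varphi$ and, by
\eqref{eq:rules}, $\norm{\langle\varphi,\psi\rangle}\le\norm\varphi\,\norm\psi$.

\begin{lemma}[Contraction]\label{lem:contr}
Every regular $\varphi$ satisfies $\norm{Q\varphi}\le\rho\norm\varphi$ and
$\norm{\pi\varphi}\le2\norm\varphi$.
\end{lemma}

\begin{proof}
In the integral
$Q_\theta\varphi_\theta(z)=\int(p_\theta(z,u)-\delta)\,\varphi_\theta(\zeta(u))\,\lambda(du)$,
the first factor is nonnegative and integrates to $1-\delta$. Hence
$\norm{Q\varphi}_\infty\le(1-\delta)\norm\varphi_\infty$. Changing $\theta$ in one
factor at a time gives
$\Lip(Q\varphi)\le(1-\delta)\Lip(\varphi)+\Lip(p)\norm\varphi_\infty$. As
$\Lip(p)\le K\delta/2$, we obtain
\[
 \norm{Q\varphi}\le(1-\delta)\norm\varphi+\Lip(p)\norm\varphi_\infty
 \le\rho\norm\varphi.
\]
Integration against the fixed probability measure $\beta$ does not increase the
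norm, so \eqref{eq:pi} yields
$\norm{\pi\varphi}\le\delta\sum_{k\ge0}\rho^k\norm\varphi=2\norm\varphi$.
\end{proof}

Let $A\coloneqq\max\{1,\norm H\}$, so that
$|\theta_{t+1}-\theta_t|\le A\gamma_{t+1}$. We put $\gamma_0\coloneqq1/A$ to
account for the initial state.

\begin{lemma}[Bias]\label{lem:bias}
For every $t\in\nset$ and every real-valued regular $\varphi$,
\[
 \bigl|\E[\varphi^\circ_{\theta_t}(Z_t)]\bigr|
 \le3A\norm\varphi\sum_{k=0}^t\rho^k\gamma_{t-k}.
\]
\end{lemma}

\begin{proof}
We use induction on $t$, for all $\varphi$ at once. Lemma~\ref{lem:contr} gives
$\norm{\varphi^\circ}\le3\norm\varphi$, which settles $t=0$. It also shows that
replacing $\theta_{t+1}$ by $\theta_t$ changes
$\varphi^\circ_{\theta_{t+1}}(Z_{t+1})$ by at most $3A\norm\varphi\gamma_{t+1}$.
After this replacement, condition on $\F_t$ and use \eqref{eq:center} to get
\[
 \bigl|\E[\varphi^\circ_{\theta_{t+1}}(Z_{t+1})]\bigr|
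 \le3A\norm\varphi\gamma_{t+1}+\bigl|\E[(Q\varphi)^\circ_{\theta_t}(Z_t)]\bigr|.
\]
Now apply the induction hypothesis to $Q\varphi$, whose norm is at most
$\rho\norm\varphi$.
\end{proof}

\subsection{Proof of the main results}\label{sec:mainproof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:sa}, stationarity and Lemma~\ref{lem:contr}, the function
$D\coloneqq TH=\delta\beta H+QH$ satisfies
\begin{equation}\label{eq:D}
 \E[\theta_{s+1}-\theta_s\mid\F_s]=\gamma_{s+1}D_{\theta_s}(Z_s),\qquad
 \pi D=h,\qquad\norm D\le2A.
\end{equation}
The same lemma gives $\norm h=\norm{\pi H}\le2A$. Thus $\nabla V=h$ is
$2A$-Lipschitz, and integrating it along the segment from $\theta_s$ to
$\theta_{s+1}$ gives
\begin{equation}\label{eq:ascent}
 \langle h(\theta_s),\theta_{s+1}-\theta_s\rangle
 \le V(\theta_{s+1})-V(\theta_s)+A^3\gamma_{s+1}^2.
\end{equation}
Let $\varphi\coloneqq\langle h,D\rangle$. Then $\norm\varphi\le4A^2$ and
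$\pi\varphi=|h|^2$. By \eqref{eq:D}, the left side of \eqref{eq:ascent} has
expectation $\gamma_{s+1}\E[|h(\theta_s)|^2+\varphi^\circ_{\theta_s}(Z_s)]$.
Lemma~\ref{lem:bias} therefore yields
\[
 \gamma_{s+1}\E\bigl[|h(\theta_s)|^2\bigr]
 \le\E[V(\theta_{s+1})-V(\theta_s)]+A^3\gamma_{s+1}^2
 +12A^3\sum_{k=0}^s\rho^k\gamma_{s+1}\gamma_{s-k}.
\]
Sum over $s=0,\dots,t$. For each $k$, the Cauchy--Schwarz inequality gives
\[
 \sum_{s=k}^t\gamma_{s+1}\gamma_{s-k}\le\sum_{s=0}^{t+1}\gamma_s^2
 =A^{-2}+\sum_{s=0}^t\gamma_{s+1}^2.
\]
Since $\sum_{k\ge0}\rho^k=2/\delta$ and $\delta<1$, we conclude that
\begin{equation}\label{eq:final}
 \sum_{s=0}^t\gamma_{s+1}\E\bigl[|h(\theta_s)|^2\bigr]
 \le\E[V(\theta_{t+1})-V(\theta_0)]+\frac{24A}{\delta}
 +\frac{25A^3}{\delta}\sum_{s=0}^t\gamma_{s+1}^2.
\end{equation}
The left side equals $\E[|h(\theta_\tau)|^2]\sum_{s=0}^t\gamma_{s+1}$. This proves
the theorem with $b=\sup V-\inf V+24A/\delta$ and $b'=25A^3/\delta$.
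\end{proof}

\begin{remark}
Inequality \eqref{eq:final} also gives the detailed form of the bound in
\citet[Theorem~A.9]{mo}. The numerator there is at least twice
\[
 \E[V(\theta_{t+1})-V(\theta_0)]+2\tilde\alpha
 +4\tilde\alpha^3\sum_{s=0}^t\gamma_{s+1}^2,
\]
where $\tilde\alpha$ is the upper bound whose existence is asserted in their
Proposition~A.6, and which may be enlarged. For $\tilde\alpha\ge12A/\delta$, this
expression dominates the right side of \eqref{eq:final}, which is nonnegative.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Insert $\sum_{s=0}^t\gamma_{s+1}^2\le c^2(1+\log(t+1))$ and
$\sum_{s=0}^t\gamma_{s+1}\ge c\sqrt{t+1}$ into Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shared}]
The proofs of Lemma~\ref{lem:bias} and Theorem~\ref{thm:main} use only three
facts about the process: $Z_{t+1}\mid\F_t\sim T_{\theta_t}(Z_t,\cdot)$, the bound
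$|\theta_{t+1}-\theta_t|\le A\gamma_{t+1}$, and \eqref{eq:D} for some function
$D$. We check them for the shared-noise version, with $Z_t$ and $\F_t$ replaced
by
\[
 Z_t'\coloneqq(X_{t+1},Y_{t+1},\tilde\xi_t^{1:N},\eta_t^{1:N}),\qquad
 \F_t'\coloneqq\sigma(\theta_{0:t},Z'_{0:t}).
\]
Here the $\eta_t^j\sim\nu$ are independent dummy variables that the algorithm
never uses.

Given $\F_t'$, the noise $\varepsilon_{t+1}^{1:N}$ has law $\nu^{\otimes N}$ and
is independent of $(X_{t+2},Y_{t+2})$. By \eqref{eq:shared}, the particles
$\xi_{t+1}^j$ are then independent with densities
$r_{\theta_t}(\tilde\xi_t^j,\cdot,Y_{t+1})$, and they are resampled according to
$w_{\theta_t}$. This is the first fact. The second holds because Line~4 is
unchanged. For the third, take
\[
 D_\theta(z)\coloneqq\int H_\theta(x,y,\tilde x^{1:N},e^{1:N})\,\nu^{\otimes N}(de^{1:N}).
\]
The first identity in \eqref{eq:D} follows from Line~4, and $\norm D\le A$.
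Finally, $\pi D=\pi H=h$, because under $\pi_\theta=\pi_\theta T_\theta$ the last
component of $z$ has law $\nu^{\otimes N}$ and is independent of the others.
\end{proof}

\end{document}
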